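# EXACT ORDER OF SEMISMOOTHNESS OF GENERALIZED FISCHER–BURMEISTER FUNCTIONS ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Huang and Lu introduced the functions $\phi_{\theta p}(x,y)=(\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p)^{1/p}-x-y$ for the second-order cone complementarity problem and left their semismoothness open. We settle this question on every symmetric cone, for $0<\theta\le1$ and all $p>1$ other than the classical value $p=2$. For $1<p<2$, we prove global Lipschitz continuity through a Minkowski-type inequality with constant one, and we find the exact order of semismoothness at every point. It is one of $1$, $p-1$, $2-p$ and $2/p-1$, according to a rank condition. For $p>2$, local Lipschitz continuity fails on every nonpolyhedral symmetric cone. As an application, let $1<p<2$ and consider a solution of a $C^{1,1}$ problem at which the Newton matrices are nonsingular. Without strict complementarity, one Newton step reduces a small error $\delta$ to $O(\delta^p)$ if $\theta=1$, and to $O(\delta^{\min\{p,3-p\}})$ if $\theta<1$. On a nonpolyhedral cone, neither exponent can be raised in general.

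**Key words:** *symmetric cone, complementarity function, semismoothness, Newton method, operator mean*

**Mathematics Subject Classification:** *90C33, 49J52, 17C20, 47A63*

## 1 Introduction

Complementarity problems over cones describe optimality in conic programming, as well as many equilibrium and contact models. Let $V$ be a Euclidean Jordan algebra and $\mathcal K$ its cone of squares. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. Given $F:V\to V$, the symmetric cone complementarity problem asks for $x\in V$ with
$$x\succeq0,\qquad F(x)\succeq0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
It includes the nonlinear, second-order cone and semidefinite complementarity problems.

A standard approach replaces (1.1) by an equation $\phi(x,F(x))=0$. Descent methods then rely on the smoothness of the merit function $\frac12\|\phi\|^2$. Fast local convergence of the Newton method relies on a different property [20]. Below, $\partial$ denotes Clarke's generalized Jacobian [6].

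**Definition 1.1.** Let $0<\rho\le1$. A map $\Gamma$ is *$\rho$-order semismooth* at $\bar z$ if it is Lipschitz near $\bar z$, directionally differentiable at $\bar z$, and
$$\Gamma(z)-\Gamma(\bar z)-W(z-\bar z)=O(\|z-\bar z\|^{1+\rho}) \tag{1.2}$$
as $z\to\bar z$, uniformly in $W\in\partial\Gamma(z)$. The case $\rho=1$ is called *strong* semismoothness. The largest such $\rho\in(0,1]$, if there is one, is the *exact order* at $\bar z$.

A common choice of $\phi$ is the Fischer–Burmeister (FB) function $(x^2+y^2)^{1/2}-x-y$ [8]. Kanzow and Kleinmichel [13] changed the quadratic form under the root, and [16, 5] replaced the exponent $2$ by $p$. Hu, Huang and Lu [12] combined the two ideas in
$$\phi_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p\big)^{1/p}-x-y. \tag{1.3}$$
Throughout this paper, $0<\theta\le1$ and $p>1$.

On second-order cones, it is proved in [12] that the zeros of $\phi_{\theta p}$ are the complementary pairs, and that $\|\phi_{\theta p}\|^2$ is smooth for $\theta<1$ and $1<p<2$. Pan, Kum, Lim and Chen [19] proved smoothness on these cones for $\theta=1$ and $1<p<4$. For $p=2$, Sun and Sun [22] proved strong semismoothness of the FB function on second-order and semidefinite cones, and Pan and Chen [18] treated the Kanzow–Kleinmichel functions on second-order cones. The argument of [22] uses the singular value decomposition, and so is tied to sums of squares.

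The semismoothness of (1.3) and the passage to symmetric cones are posed as further problems in [12, Section 6]. Our results are as follows.

First, for $1<p\le2$, every Euclidean Jordan algebra satisfies
$$\Big\|\Big(\sum_{i=1}^m|z_i|^p\Big)^{1/p}-\Big(\sum_{i=1}^m|z_i'|^p\Big)^{1/p}\Big\|\le\Big(\sum_{i=1}^m\|z_i-z_i'\|^p\Big)^{1/p} \tag{1.4}$$
(Theorem 3.2). Hence $\phi_{\theta p}$ is Lipschitz with a constant independent of the cone.

Second, for $1<p<2$ we determine the exact order of $\phi_{\theta p}$ at every point (Theorem 4.5). On a nonpolyhedral cone, the best orders are the following.

| | at all points | at all complementary pairs |
|---|---|---|
| $\theta=1$ | $\min\{p-1,\ 2/p-1\}$ | $p-1$ |
| $\theta<1$ | $\min\{p-1,\ 2/p-1\}$ | $\min\{p-1,\ 2-p\}$ |

For $p>2$, the function is not locally Lipschitz on such a cone (Theorem 4.8).

Third, for $1<p<2$ we obtain a sharp one-step estimate for the Newton method at solutions with nonsingular Newton matrices. We also give two sufficient conditions for this nonsingularity that allow strict complementarity to fail (Section 5).

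**Remark 1.2.** (i) For $V=\mathbb R$, inequality (1.4) is Minkowski's inequality. For $m=1$ and Hermitian matrices, it is an inequality of Araki and Yamagami [2]. The threshold $p=2$ also occurs in the convexity theorem of Carlen and Lieb [4] for norms of $(\sum_iA_i^p)^{1/p}$.

(ii) Once Lipschitz continuity is known, semismoothness follows from the theorem of Bolte, Daniilidis and Lewis [3] on tame maps. That theorem gives neither the Lipschitz property nor the exact order.

(iii) The exponents $2-p$ and $2/p-1$ have no counterpart on the nonnegative orthant. The first is caused by the term $|x+y|^p$ introduced in [12]. Both tend to zero as $p\uparrow2$, although on second-order cones the order at $p=2$ is one.

Section 2 collects the background. Section 3 proves (1.4), and Section 4 computes the order of semismoothness. Section 5 treats the Newton method, and Section 6 concludes.

## 2 Preliminaries

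The facts on Jordan algebras used here can be found in [7]. The algebra $V$ has product $\circ$, unit $e$, rank $r$, and an inner product for which every operator $L_z:w\mapsto z\circ w$ is self-adjoint. It is an orthogonal sum of simple factors, and $\mathcal K$ is polyhedral exactly when all factors have rank one. A second-order cone $\mathcal K^n$ with $n\ge3$ corresponds to a simple algebra of rank two.

Every $z\in V$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ic_i$ in a Jordan frame of primitive idempotents. Its trace is $\sum_i\lambda_i$, and its rank $\operatorname{rk}z$ is the number of nonzero $\lambda_i$. Its *support* is the sum of the corresponding $c_i$. The operator $L_z$ is positive semidefinite for $z\succeq0$. The operator $P_z:=2L_z^2-L_{z^2}$ maps $\mathcal K$ into itself. For invertible elements, $P_z^{-1}=P_{z^{-1}}$ and $(P_zw)^{-1}=P_{z^{-1}}w^{-1}$.

For an idempotent $c$, the eigenspaces of $L_c$ give the Peirce decomposition
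$$V=V(c,1)\oplus V(c,\tfrac12)\oplus V(c,0).$$
The spaces $V(c,1)$ and $V(c,0)=V(e-c,1)$ are subalgebras, and $P_c$ is the projection onto $V(c,1)$. Let $Q_c:=3L_c-2L_c^2$ be the projection onto $V(c,1)\oplus V(c,\frac12)$. Since $\langle z^2,c\rangle=\langle z,L_cz\rangle$,
$$\langle z^2,c\rangle\le\|Q_cz\|^2\le2\langle z^2,c\rangle. \tag{2.1}$$
The numbers $\langle c_i,c\rangle$ are nonnegative. It follows that, for any $\alpha>0$,
$$\langle|z|^\alpha,c\rangle=0\iff z\in V(c,0). \tag{2.2}$$

A Jordan frame gives the finer decomposition $V=\bigoplus_{i\le j}V_{ij}$. Here $V_{ii}=\mathbb Rc_i$, and $V_{ij}=V(c_i,\frac12)\cap V(c_j,\frac12)$ for $i<j$. If $V$ is simple, the spaces $V_{ij}$ with $i<j$ have a common dimension $d\ge1$.

For a symmetric function $k$ of two variables and $z=\sum_i\lambda_ic_i$, let $k[z]$ be the operator that multiplies $V_{ij}$ by $k(\lambda_i,\lambda_j)$. For example, the arithmetic mean gives $L_z$.

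A scalar function $g$ defines the Löwner operator $g(z):=\sum_ig(\lambda_i)c_i$. If $g(0)=0$, it preserves each subalgebra $V(c,0)$. If $g$ is $C^1$ near the spectrum of $z$, the Löwner operator is $C^1$ near $z$, and [14, 23]
$$Dg(z)=g^{[1]}[z],\qquad g^{[1]}(\alpha,\beta):=\frac{g(\alpha)-g(\beta)}{\alpha-\beta},\qquad g^{[1]}(\alpha,\alpha):=g'(\alpha). \tag{2.3}$$
If $g$ is analytic near the spectrum, the Löwner operator is analytic near $z$, by Cauchy's formula.

We write $G_z$ for the derivative of $|\cdot|^p$ at $z$, and put $q:=p/(p-1)$. Thus $G_zz=p|z|^p$, and $G_z$ is positive definite for $z\succ0$.

Fix $\bar z\in V$ with support $\bar f$. For $z$ near $\bar z$, call an eigenvalue of $z$ *large* if it is near a nonzero eigenvalue of $\bar z$, and *small* otherwise. The *splitting at $\bar z$* consists of the maps
$$f(z):=\sum_{\lambda_i\text{ large}}c_i,\qquad a(z):=\sum_{\lambda_i\text{ large}}\lambda_ic_i,\qquad b(z):=z-a(z).$$

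**Lemma 2.1.** *The maps $f$, $a$, $b$ and $|a|^p$ are analytic near $\bar z$, with $b(\bar z)=0$ and $Da(\bar z)=Q_{\bar f}$. The components of $\bar z$ in $V(f(z),\frac12)$ and $V(f(z),0)$ are $O(\|z-\bar z\|)$ and $O(\|z-\bar z\|^2)$, respectively.*

*Proof.* These maps are Löwner operators of functions analytic near the spectrum of $\bar z$, and (2.3) gives $Da(\bar z)$. Taylor's formula yields
$$\bar z=a(\bar z)=a(z)+Da(z)(\bar z-z)+O(\|z-\bar z\|^2).$$
Here $a(z)\in V(f(z),1)$, and by (2.3) the range of $Da(z)$ is orthogonal to $V(f(z),0)$. □

If a locally Lipschitz map $\Gamma$ is differentiable outside a null set $S$, then for every $h$ [6, Proposition 2.6.4],
$$\partial\Gamma(z)h=\operatorname{conv}\{\lim D\Gamma(z^k)h:\ z^k\to z,\ z^k\notin S\}. \tag{2.4}$$
The following consequences are standard; compare [20].

**Lemma 2.2.** *Let $\Gamma$ and $S$ be as above, and let $0<\rho\le1$.*

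(i) *If (1.2) holds for $z\notin S$ and $W=D\Gamma(z)$, then $\Gamma$ is $\rho$-order semismooth at $\bar z$.*

(ii) *If $\Gamma$ is $\rho$-order semismooth at $\bar z$, then for every $h$,*
$$\Gamma(\bar z+\tau h)=\Gamma(\bar z)+\tau\Gamma'(\bar z;h)+O(\tau^{1+\rho})\qquad(\tau\downarrow0). \tag{2.5}$$

*Proof.* By (2.4) and the local boundedness of $D\Gamma$, the hypothesis of (i) gives (1.2) for all $W\in\partial\Gamma(z)$.

Now assume (1.2), and put $w(\tau):=(\Gamma(\bar z+\tau h)-\Gamma(\bar z))/\tau$. This function is locally Lipschitz for small $\tau>0$. Where it exists, the derivative of $\tau\mapsto\Gamma(\bar z+\tau h)$ lies in $\partial\Gamma(\bar z+\tau h)h$. Hence $w'(\tau)=O(\tau^{\rho-1})$ almost everywhere. Integration shows that $w(0+)$ exists and that (2.5) holds. □

## 3 Lipschitz Continuity

In this section $1<p\le2$, so $q\ge2$. Inequalities between self-adjoint operators refer to the positive semidefinite order. For $\alpha,\beta>0$, define the Stolarsky mean
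$$M(\alpha,\beta):=\Big(\int_0^1(\tau\alpha+(1-\tau)\beta)^{-1/q}\,d\tau\Big)^{-q}.$$
Evaluating the integral gives $pM(\alpha^p,\beta^p)^{1/q}=(\alpha^p-\beta^p)/(\alpha-\beta)$. By (2.3) and $|\alpha-\beta|\ge\big||\alpha|-|\beta|\big|$, every invertible $z$ satisfies
$$|G_z|^q\le p^qM[\,|z|^p\,],\quad\text{with equality if }z\succ0. \tag{3.1}$$

For matrix algebras, the next lemma follows from the theory of operator means [1, 15]. We adapt Ando's parallel sum argument so that it applies to every Euclidean Jordan algebra.

**Lemma 3.1.** *If $a,b\succ0$, then $M[a]+M[b]\le M[a+b]$.*

*Proof.* **Part I** We first treat the harmonic mean, whose operator is $H_a:=(L_{a^{-1}})^{-1}$. Put $s=a+b$ and write $P_{s^{-1/2}}a=\sum_i\tau_ic_i$, where $0<\tau_i<1$. With $d_i:=P_{s^{-1/2}}c_i\succeq0$,
$$s^{-1}=\sum_id_i,\qquad a^{-1}=\sum_i\frac{d_i}{\tau_i},\qquad b^{-1}=\sum_i\frac{d_i}{1-\tau_i}.$$
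Each quadratic form $\langle w,L_{d_i}w\rangle$ is nonnegative, so
$$\langle v+w,L_{d_i}(v+w)\rangle\le\frac{\langle v,L_{d_i}v\rangle}{\tau_i}+\frac{\langle w,L_{d_i}w\rangle}{1-\tau_i}.$$
Summing over $i$ gives
$$\langle v+w,L_{s^{-1}}(v+w)\rangle\le\langle v,L_{a^{-1}}v\rangle+\langle w,L_{b^{-1}}w\rangle.$$
Since $\langle u,H_au\rangle=\max_v\{2\langle u,v\rangle-\langle v,L_{a^{-1}}v\rangle\}$, we obtain $H_a+H_b\le H_{a+b}$.

**Part II** The function $M(\cdot,1)$ is operator monotone (see also [17]). Indeed, if $\operatorname{Im}\zeta>0$, the integral defining $M(\zeta,1)$ has argument in $(-\pi/q,0)$. Thus $\operatorname{Im}M(\zeta,1)>0$, and Löwner's theorem applies. The integral representation of positive operator monotone functions [15] gives a finite positive measure $\nu$ on $[0,1]$ with
$$M(\alpha,\beta)=\int\frac{\alpha\beta}{\tau\alpha+(1-\tau)\beta}\,d\nu(\tau).$$
As $M$ is symmetric, we may average the integrand with the one obtained by exchanging $\alpha$ and $\beta$. With $\eta:=4\tau(1-\tau)$, this average is
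$$\Big(\eta\,\frac{\alpha^{-1}+\beta^{-1}}2+(1-\eta)\,\frac2{\alpha+\beta}\Big)^{-1}.$$
Therefore
$$M[a]=\int\big(\eta H_a^{-1}+(1-\eta)L_a^{-1}\big)^{-1}d\nu(\tau).$$
The quadratic form of the integrand at $u$ equals
$$\min\{\eta\langle v,H_av\rangle+(1-\eta)\langle w,L_aw\rangle:\ \eta v+(1-\eta)w=u\}.$$
This is superadditive in $a$, by Part I and the linearity of $a\mapsto L_a$. Integration proves the lemma. □

**Theorem 3.2.** *Let $1<p\le2$ and $m\ge1$. Then (1.4) holds for all $z_i,z_i'\in V$, and its constant one is optimal.*

*Proof.* Put $N_p(z):=(\sum_i|z_i|^p)^{1/p}$. On the open set where $n:=N_p(z)\succ0$, this map is $C^1$, and
$$DN_p(z)h=G_n^{-1}\sum_iG_{z_i}h_i.$$
Suppose first that all $z_i$ are invertible. By (3.1) and Lemma 3.1, $\sum_i|G_{z_i}|^q\le G_n^q$.

Take nonzero $h_i$ with $\sum_i\|h_i\|^p=1$, and let $\tau_i:=\|h_i\|^p$. The power $2/q\le1$ is operator concave and operator monotone. Hence
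$$\sum_i\tau_i^{1-2/q}G_{z_i}^2=\sum_i\tau_i\Big(\frac{|G_{z_i}|^q}{\tau_i}\Big)^{2/q}\le\Big(\sum_i|G_{z_i}|^q\Big)^{2/q}\le G_n^2.$$
For $v\in V$ and $w=G_n^{-1}v$, the Cauchy–Schwarz inequality now gives
$$\langle v,DN_p(z)h\rangle\le\Big(\sum_i\tau_i^{1-2/q}\|G_{z_i}w\|^2\Big)^{1/2}\Big(\sum_i\tau_i^{2/q-1}\|h_i\|^2\Big)^{1/2}\le\|v\|,$$
because $\tau_i^{2/q-1}\|h_i\|^2=\tau_i$. By homogeneity and continuity,
$$\|DN_p(z)h\|\le\Big(\sum_i\|h_i\|^p\Big)^{1/p}\quad\text{for all }h,\text{ whenever }N_p(z)\succ0.$$

If $z_1$ is invertible, the determinant of the first coordinate is a nonzero polynomial on the segment from $z$ to $z'$. The derivative bound therefore holds at all but finitely many points of the segment, and integration gives (1.4). The general case follows by continuity. Equality holds for $z_i=e$ and $z_i'=0$. □

From now on, let $m=2$ if $\theta=1$, and $m=3$ if $\theta<1$. For any $p>1$, put
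$$(z_1,z_2,z_3):=(x,y,x+y),\qquad(\theta_1,\theta_2,\theta_3):=(\theta,\theta,1-\theta),$$
$$s:=\sum_{i=1}^m\theta_i|z_i|^p,\qquad t:=s^{1/p},\qquad\Omega:=\{(x,y):s\succ0\}.$$
Then $\phi_{\theta p}=t-x-y$. The map $t$ is $C^1$ on $\Omega$, and the complement of $\Omega$ lies in the null set $\{\det x=0\}$. By (2.2), the elements $s$ and $|x|+|y|$ have the same support. If $c$ is this support, then $x,y\in V(c,1)$.

**Corollary 3.3.** *Let $1<p\le2$. Then*
$$\|\phi_{\theta p}(x,y)-\phi_{\theta p}(x',y')\|\le2(\|x-x'\|+\|y-y'\|).$$
*Moreover, every $U\in\partial t(x,y)$ satisfies, for all $u,v\in V$,*
$$\|U(u,v)\|^p\le\theta(\|u\|^p+\|v\|^p)+(1-\theta)\|u+v\|^p, \tag{3.2}$$
$$G_tU(u,v)=\theta G_xu+\theta G_yv+(1-\theta)G_{x+y}(u+v). \tag{3.3}$$

*Proof.* Apply Theorem 3.2 to the elements $\theta_i^{1/p}z_i$. This gives the Lipschitz bound, and (3.2) for $U=Dt(x,y)$ wherever this derivative exists. At such points, (3.3) follows by differentiating $|t|^p=s$. Both relations pass to limits and convex combinations. □

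**Remark 3.4.** The smoothness theorem of [12] follows from Corollary 3.3. If $c$ is the support of $s$, then $\phi_{\theta p}(x,y)$ lies in $V(c,1)$, on which $G_t$ is invertible. By (3.3), $U^*\phi_{\theta p}(x,y)$ is therefore independent of $U$. So the generalized gradient of $\|\phi_{\theta p}\|^2$ is a singleton everywhere, and this function is $C^1$.

## 4 Semismoothness of the Function $\phi_{\theta p}$

The function $\phi_{\theta p}$ acts on the simple factors separately. Except in Corollary 4.6, we therefore assume in this section that $V$ is simple. We scale its inner product to be $\operatorname{tr}(x\circ y)$.

Fix $(\bar x,\bar y)$, and let bars denote values at this point. Define
$$r_i:=\operatorname{rk}\bar z_i\quad(1\le i\le m),\qquad r_0:=\operatorname{rk}(|\bar x|+|\bar y|),\qquad\kappa:=\sum_{i=1}^mr_i-(m-1)r_0.$$
For $1<p<2$, let $\rho(\bar x,\bar y)$ be the minimum of $1$ and those of the following numbers whose conditions hold:

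- **(A)** $p-1$, if $r_i<r_0$ for some $1\le i\le m$;
- **(B)** $2-p$, if $\theta<1$ and $0<r_0<r$;
- **(C)** $2/p-1$, if $\kappa>0$ and $r_0<r$.

Note that $2/p-1<2-p$. We shall prove that $\rho(\bar x,\bar y)$ is the exact order.

For $(x,y)$ near $(\bar x,\bar y)$, put $\delta:=\|(x,y)-(\bar x,\bar y)\|$. Let $f_i,a_i,b_i$ be obtained from $z_i$ by the splitting at $\bar z_i$. Let $f$ be the idempotent obtained from $s$ by the splitting at $\bar s$. Thus $\bar f_i$ and $\bar f$ are the supports of $\bar z_i$ and $\bar s$, and $\bar f_i\preceq\bar f$. Since $s$ is $C^1$, Lemma 2.1 shows that $f-\bar f$, $f_i-\bar f_i$ and $b_i$ are $O(\delta)$.

Let $\ell(\lambda)$ equal $\lambda^{1/p}$ near the nonzero eigenvalues of $\bar s$, and $0$ near zero. Its Löwner operator is analytic near $\bar s$, and $\ell(\bar s)=\bar t$. Constants $C$ may depend on $V$, $\theta$, $p$ and $(\bar x,\bar y)$.

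The first lemma reduces estimates for the derivative of the root to scalar estimates. It adapts the classical argument for Lipschitz square roots of matrix functions [21, Section 5.2].

**Lemma 4.1.** *Let $1<p<2$.*

(i) *For every $z\in V$ and every primitive idempotent $c$, we have $\|G_zc\|\le\sqrt2\,p\,\langle|z|^p,c\rangle^{1/q}$.*

(ii) *Let $(x,y)\in\Omega$ be near $(\bar x,\bar y)$, and let $u\in V$. Suppose that $|\langle u,c\rangle|\le\Lambda\langle s,c\rangle^{1/q}$ for all primitive idempotents $c\in V(f,0)$. Then the component of $G_t^{-1}u$ in $V(f,0)$ has norm at most $C\Lambda$.*

*Proof.* (i) By (2.3) and the mean value theorem, $G_z^2\le2p^2L_{|z|^{2p-2}}$. Hence $\|G_zc\|^2\le2p^2\langle|z|^{2p-2},c\rangle$. For a Jordan frame of $z$, the weights $\langle c_i,c\rangle$ are nonnegative and sum to one. Apply Jensen's inequality with the exponent $(2p-2)/p=2/q\le1$.

(ii) Write $s=\sum_i\lambda_ic_i$ with increasing eigenvalues, and take $c_i,c_j\in V(f,0)$ with $i\le j$. Project $u$ onto the subalgebra $V_{ii}+V_{ij}+V_{jj}$, which has rank at most two. Each eigenvalue of the projection in this subalgebra has the form $\langle u,c\rangle$, where $c$ is a primitive idempotent in it. Such a $c$ satisfies $\langle s,c\rangle\le\lambda_j$. Thus the component of $u$ in $V_{ij}$ has norm at most $\sqrt2\Lambda\lambda_j^{1/q}$. By (2.3), $G_t$ multiplies $V_{ij}$ by a number at least $\lambda_j^{1/q}$. Summing over $i,j$ proves the claim. □

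Next we interpret $\kappa$. Suppose that $0<r_0<r$, and let $\bar c\in V(\bar f,0)$ be a primitive idempotent. Put
$$E:=V(\bar c,\tfrac12),\qquad E_0:=E\cap V(\bar f,\tfrac12),\qquad E_i:=E\cap V(\bar f_i,\tfrac12),\qquad R_i:=2L_{\bar z_i}|_E,$$
$$\mathcal T:=\{(R_1w,\dots,R_mw):w\in E\},\qquad \mathcal X:=\{\xi\in E_1\times\dots\times E_m:\ \xi_3=\xi_1+\xi_2\text{ if }m=3\}.$$
Informally, $\mathcal X$ consists of directions that rotate each $\bar z_i$ toward $\bar c$, and $\mathcal T$ consists of those produced by one common rotation.

**Lemma 4.2.** *Let $p>1$ and $0<r_0<r$. Then $R_i$ maps $E$ onto $E_i$, and $G_{\bar z_i}R_i=|R_i|^p$. The projections $Q_{\bar c}$ and $Q_{\bar f_i}$ commute, and their product is the projection onto $E_i$. Moreover,*
$$\mathcal T\subset\mathcal X,\qquad\dim\mathcal X-\dim\mathcal T=d\kappa.$$
*In particular, $\kappa\ge0$.*

*Proof.* Any $z\in V(\bar c,0)$ has a Jordan frame with $c_r=\bar c$ and $\lambda_r=0$. Then $E=\bigoplus_{j<r}V_{jr}$. On $V_{jr}$, the operator $R(z):=2L_z|_E$ acts as $\lambda_j$, and $G_z$ acts as $\operatorname{sgn}(\lambda_j)|\lambda_j|^{p-1}$. Taking $z=\bar z_i$, we read off the assertions on $R_i$ and on the projections from this frame. We also see that
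$$\operatorname{rank}R(z)=d\operatorname{rk}z,\qquad R(|z|^p)=|R(z)|^p.$$

By linearity, $R(\bar s)=\sum_i\theta_i|R_i|^p$. Hence $E_0=\sum_iE_i$ and $\ker R(\bar s)=\bigcap_i\ker R_i$, so $\dim\mathcal T=dr_0$. If $m=2$, then $\dim\mathcal X=d(r_1+r_2)$. If $m=3$, then $R_3=R_1+R_2$, and $\mathcal X$ is the kernel of the surjection
$$E_1\times E_2\times E_3\to E_0,\qquad\xi\mapsto\xi_1+\xi_2-\xi_3.$$
Its dimension is $d(r_1+r_2+r_3-r_0)$. The remaining assertions follow in both cases. □

The main estimate measures how nearly orthogonal the small spectral part of $s$ is to the large spectral parts of the $z_i$.

**Lemma 4.3.** *Let $1<p<2$ and $r_0<r$. Let $\gamma$ be the minimum of $1$ and those numbers in (B) and (C) whose conditions hold. For $(x,y)$ near $(\bar x,\bar y)$ and a primitive idempotent $c\in V(f,0)$, put*
$$\sigma:=\langle s,c\rangle,\qquad\omega:=\max_{1\le i\le m}\langle f_i,c\rangle^{1/2}.$$
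*Then*
$$\omega\le C\delta,\qquad\sigma\le C\delta^p,\qquad\omega\le C\delta^\gamma\sigma^{1/q}. \tag{4.1}$$
*If $v\in V$ has Peirce components $v_1,v_{1/2},v_0$ with respect to $f_i$, then*
$$|\langle G_{z_i}v,c\rangle|\le C\big(\omega^2\|v_1\|+\omega\|v_{1/2}\|+\sigma^{1/q}\|v_0\|\big). \tag{4.2}$$

*Proof.* **Part I** We prove (4.2). The operator $G_{z_i}$ is locally bounded and preserves the three Peirce spaces of $f_i$. The component $P_{f_i}c$ lies in $\mathcal K$, so its norm is at most its trace $\langle f_i,c\rangle\le\omega^2$. By (2.1), the component of $c$ in $V(f_i,\frac12)$ has norm at most $\sqrt2\omega$. These facts bound the contributions of $v_1$ and $v_{1/2}$. Lemma 4.1(i) bounds the contribution of $v_0$.

**Part II** Since $\langle f,c\rangle=0$, we have $Q_cf=0$. By (2.1),
$$\|Q_c\bar f_i\|^2\le2\langle\bar f_i,c\rangle\le2\langle\bar f,c\rangle\le2\|Q_c(\bar f-f)\|^2\le C\delta^2.$$
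Therefore $\omega\le\max_i\|Q_cf_i\|\le C\delta$.

We have $|z_i|^p=|a_i|^p+|b_i|^p$, and $|a_i|^p$ lies between two fixed positive multiples of $f_i$. Thus
$$C^{-1}\omega^2\le\sigma\le C(\omega^2+\delta^p)\le C\delta^p.$$
It follows that $\omega=\omega^{2/p-1}\omega^{2/q}\le C\delta^{2/p-1}\sigma^{1/q}$. This proves (4.1) if $\kappa>0$. If $r_0=0$, then $\omega=0$, and (4.1) holds as well.

**Part III** Let $r_0>0$ and $\kappa=0$. Put
$$\varepsilon:=\delta^{p/2}\sigma^{1/2}\ \text{ if }m=2,\qquad\varepsilon:=\delta^{1-p/2}\sigma^{1/2}\ \text{ if }m=3.$$
Part II gives $\sigma^{1/2}\le C\delta^{1-p/2}\sigma^{1/q}$, and so $\varepsilon\le C\delta^\gamma\sigma^{1/q}$. It suffices to prove that $\omega\le C\varepsilon$.

Applying the bound on $\sigma$ to members of a Jordan frame of $s$ shows that all small eigenvalues of $s$ are $O(\delta^p)$. By (2.1), it follows that
$$\|Q_cs\|^2\le C\delta^p\sigma,\qquad\|Q_c|b_i|^p\|^2\le C\delta^p\sigma,\qquad\|Q_cb_i\|^2\le C\delta^{2-p}\sigma.$$
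Put $\xi_i:=Q_ca_i$. Since $p/2>1-p/2$ and $z_3=z_1+z_2$, we obtain
$$\sum_i\theta_iQ_c|a_i|^p=O(\varepsilon),\qquad\text{and}\quad\xi_1+\xi_2-\xi_3=O(\varepsilon)\ \text{ if }m=3. \tag{4.3}$$
Also, $C^{-1}\omega\le\max_i\|\xi_i\|\le C\omega$ by (2.1).

Suppose that the bound $\omega\le C\varepsilon$ fails. Then there is a sequence of points and idempotents along which $\delta\to0$, $\omega>0$ and $\varepsilon/\omega\to0$. Passing to a subsequence, we may assume that $c\to\bar c$ and $\xi_i/\omega\to\eta_i$, with $\eta\ne0$. The limit $\bar c$ is a primitive idempotent with $\langle\bar s,\bar c\rangle=0$, so Lemma 4.2 applies to it.

Let $g$ be $C^1$ near the spectrum of $\bar z_i$, with $g(0)=0$. Since $a_i-\xi_i\in V(c,0)$, we have $Q_cg(a_i-\xi_i)=0$. Both $a_i$ and $a_i-\xi_i$ tend to $\bar z_i$. Hence
$$\frac{Q_cg(a_i)}{\omega}=Q_c\,\frac{g(a_i)-g(a_i-\xi_i)}{\omega}\longrightarrow Q_{\bar c}\,Dg(\bar z_i)\eta_i. \tag{4.4}$$

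First take for $g$ the map $a$ of the splitting at $\bar z_i$, which fixes $a_i$. Then (4.4) and Lemma 2.1 give $\eta_i=Q_{\bar c}Q_{\bar f_i}\eta_i\in E_i$. Together with (4.3), this shows that $\eta\in\mathcal X$. Since $\kappa=0$, there is $w\in E$ with $\eta_i=R_iw$ for all $i$.

Now take $g=|\cdot|^p$. Relations (4.3), (4.4) and Lemma 4.2 give $\sum_i\theta_i|R_i|^pw=0$. Thus $R_iw=0$ for all $i$, which contradicts $\eta\ne0$. □

To prove sharpness, we expand $t$ along rays. Given $h_1,h_2\in V$, put $h_3:=h_1+h_2$ and
$$B:=\sum_{i=1}^m\theta_i|h_i-Q_{\bar f_i}h_i|^p.$$
Write $s(\tau)$, $t(\tau)$ and $a_i(\tau)$ for the values at $(\bar x+\tau h_1,\bar y+\tau h_2)$.

**Lemma 4.4.** *Let $p>1$. The following expansions hold as $\tau\downarrow0$.*

(i) *For some $v\in V$,*
$$\ell(s(\tau))=\bar t+\tau v+\tau^pD\ell(\bar s)B+O(\tau^2).$$

(ii) *Let $0<r_0<r$, and choose $\bar c$ as in Lemma 4.2. If $h_1,h_2\in E_0$ and $(Q_{\bar f_i}h_i)_{i=1}^m\notin\mathcal T$, then*
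$$\operatorname{tr}t(\tau)=\operatorname{tr}\ell(s(\tau))+\big(\alpha\tau^p+\beta\tau^2+o(\tau^2)\big)^{1/p},$$
*where $\alpha=\langle B,\bar c\rangle\ge0$ and $\beta>0$.*

*Proof.* By Lemma 2.1, $b_i=\tau(h_i-Q_{\bar f_i}h_i+O(\tau))$. Hence
$$s(\tau)=A(\tau)+\tau^pB+O(\tau^{p+1}),\qquad A(\tau):=\sum_i\theta_i|a_i(\tau)|^p. \tag{4.5}$$
The curve $A$ is analytic on a two-sided neighborhood of zero, takes values in $\mathcal K$, and satisfies $A(0)=\bar s$. Taylor's formula for $\ell$ proves (i).

In (ii), all terms of (4.5) lie in the subalgebra $V':=V(\bar f+\bar c,1)$. In $V'$, zero is a simple eigenvalue of $\bar s$. By Lemma 2.1, the smallest eigenvalue $\lambda$ in $V'$ and its idempotent are analytic near $\bar s$, and $\nabla\lambda(\bar s)=\bar c$.

The function $\lambda(A(\tau))$ is nonnegative and vanishes at zero, so it equals $\beta\tau^2+O(|\tau|^3)$ with $\beta\ge0$. By (4.5),
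$$\lambda(s(\tau))=\alpha\tau^p+\beta\tau^2+o(\tau^2).$$
This gives the formula for the trace.

Suppose that $\beta=0$, and let $c(\tau)$ be the idempotent belonging to $\lambda(A(\tau))$. Then $\langle a_i(\tau)^2,c(\tau)\rangle=O(|\tau|^3)$, because $a_i^2\preceq C|a_i|^p$. By (2.1), $a_i(\tau)\circ c(\tau)=o(\tau)$. Differentiation at zero gives
$$(Q_{\bar f_i}h_i)\circ\bar c+\bar z_i\circ c'(0)=0.$$
Here $Q_{\bar f_i}h_i\in E$, and differentiating $c^2=c$ shows that $c'(0)\in E$. Thus $Q_{\bar f_i}h_i=-R_ic'(0)$ for all $i$, contrary to the hypothesis. □

We can now prove the main result.

**Theorem 4.5.** *Let $V$ be simple, $0<\theta\le1$ and $1<p<2$. At every point $(\bar x,\bar y)$, the function $\phi_{\theta p}$ is semismooth of exact order $\rho(\bar x,\bar y)$.*

*Proof.* Since $\phi_{\theta p}-t$ is linear, we may work with $t$. Write $\rho=\rho(\bar x,\bar y)$. Part I proves semismoothness of order $\rho$, and Part II excludes larger orders.

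**Part I** By Lemma 2.2(i), it is enough to consider $(x,y)\in\Omega$. Put $h:=(x-\bar x,y-\bar y)$ and
$$k:=Ds(x,y)h=\sum_i\theta_iG_{z_i}(z_i-\bar z_i),\qquad u:=ps-k=\sum_i\theta_iG_{z_i}\bar z_i.$$
Let $\chi(\lambda):=\lambda^{1/p}-\ell(\lambda)$. Then $t=\ell(s)+\chi(s)$ and $D\chi(s)(ps)=\chi(s)$. Consequently,
$$t-\bar t-Dt(x,y)h=\big[\ell(s)-\ell(\bar s)-D\ell(s)k\big]+D\chi(s)u. \tag{4.6}$$

**Step 1** The bracket in (4.6) equals $D\ell(s)(s-\bar s-k)+O(\delta^2)$. The analytic terms $|a_i|^p$ contribute $O(\delta^2)$ to $s-\bar s-k$. For the terms $|b_i|^p$, we use
$$Db(z_i)(z_i-\bar z_i)=b_i+O(\delta^2),\qquad G_{b_i}b_i=p|b_i|^p.$$
Thus the bracket is
$$(1-p)\sum_i\theta_iD\ell(s)|b_i|^p+O(\delta^2),$$
which is always $O(\delta^p)$.

If the condition in (A) fails, then $\bar f_i=\bar f$ for all $i$. By Lemma 2.1, $b_i$ is then within $O(\delta^2)$ of $V(\bar f,0)$, and hence so is $|b_i|^p$. The operator $D\ell(\bar s)$ vanishes on $V(\bar f,0)$, and $D\ell(s)=D\ell(\bar s)+O(\delta)$. In this case the bracket is $O(\delta^2)$.

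**Step 2** If $r_0=r$, the last term of (4.6) vanishes. Otherwise, we consider the three Peirce spaces of $f$.

On $V(f,1)$, the operator $D\chi(s)$ is zero.

On $V(f,\frac12)$, it has norm $O(\delta)$ by (2.3), since the small eigenvalues of $s$ are $O(\delta^p)$. The component of $u=ps-k$ in this space is that of $-k$, which is $O(\delta)$. This space therefore contributes $O(\delta^2)$.

On $V(f,0)$, the operator $D\chi(s)$ equals $G_t^{-1}$. For a primitive idempotent $c\in V(f,0)$, apply (4.2) with $v=\bar z_i$. Lemma 2.1 and (4.1) give
$$|\langle u,c\rangle|\le C(\omega^2+\omega\delta+\sigma^{1/q}\delta^2)\le C\delta^{1+\gamma}\sigma^{1/q}.$$
By Lemma 4.1(ii), this space contributes $O(\delta^{1+\gamma})$.

Steps 1 and 2 show that (4.6) is $O(\delta^{1+\rho})$.

**Part II** Suppose that $\rho<1$. By Lemma 2.2(ii), it suffices to find a ray along which $t(\tau)$ is not an affine function of $\tau$ plus $o(\tau^{1+\rho})$.

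*Case 1: the condition in (A) holds and $\rho=p-1$.* Take $h_1=h_2=\bar f$. The ray stays in $V(\bar f,1)$, so $t(\tau)=\ell(s(\tau))$. Since $\bar f-Q_{\bar f_i}\bar f=\bar f-\bar f_i\ne0$ for some $i$, the element $B\in V(\bar f,1)$ is nonzero. The operator $D\ell(\bar s)$ is invertible on this subalgebra. Lemma 4.4(i) therefore gives a nonzero term of order $\tau^p$.

*Case 2: the condition in (C) holds and $\rho=2/p-1$.* Here $0<r_0<r$. By Lemma 4.2, we can choose $(h_i)\in\mathcal X\setminus\mathcal T$. Then $Q_{\bar f_i}h_i=h_i$ and $B=0$. Lemma 4.4 gives
$$\operatorname{tr}t(\tau)=\operatorname{tr}\bar t+\tau\operatorname{tr}v+\beta^{1/p}\tau^{2/p}(1+o(1)),\qquad\beta>0. \tag{4.7}$$

*Case 3: neither of the preceding cases applies.* Then the condition in (B) holds and $\rho=2-p$. Since $2/p-1<2-p$, we must have $\kappa=0$, that is, $r_1+r_2+r_3=2r_0$. So the condition in (A) also holds. As Case 1 does not apply, $3-p<p$.

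The spaces $E_1,E_2,E_3$ are not all equal, since otherwise each would equal their sum $E_0$. Hence there are $h_1,h_2\in E_0$ with
$$Q_{\bar f_1}h_1+Q_{\bar f_2}h_2\ne Q_{\bar f_3}(h_1+h_2). \tag{4.8}$$
Lemma 4.4(ii) applies to any such pair. The term $\operatorname{tr}\ell(s(\tau))$ is affine up to $O(\tau^p)=o(\tau^{3-p})$. The other term equals $\beta^{1/p}\tau^{2/p}(1+o(1))$ if $\alpha=0$. If $\alpha>0$, it equals
$$\alpha^{1/p}\tau+\frac\beta p\,\alpha^{-1/q}\,\tau^{3-p}(1+o(1)).$$
In neither case is $\operatorname{tr}t(\tau)$ affine up to $o(\tau^{3-p})$. □

**Corollary 4.6.** *Let $V$ be any Euclidean Jordan algebra, $0<\theta\le1$ and $1<p<2$.*

(i) *The function $\phi_{\theta p}$ is $\min\{p-1,2/p-1\}$-order semismooth everywhere. If $\mathcal K$ is nonpolyhedral, no larger order holds everywhere.*

(ii) *Let $(\bar x,\bar y)\ne(0,0)$ satisfy $\bar x,\bar y\succeq0$ and $\langle\bar x,\bar y\rangle=0$. If $\theta<1$ and the component of $\bar x+\bar y$ in some simple factor is nonzero and singular, the exact order at $(\bar x,\bar y)$ is $\min\{p-1,2-p\}$. Otherwise it is $p-1$.*

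*Proof.* The exact order is the minimum of the exact orders in the simple factors. For (i), the pair $(e,0)$ satisfies the condition in (A). The pair $(c,c)$, with $c$ primitive in a factor of rank at least two, satisfies the condition in (C).

For (ii), complementary elements have a common Jordan frame and orthogonal supports [10]. In each factor, therefore, $r_1+r_2=r_0=\operatorname{rk}(\bar x+\bar y)$. Hence $\kappa=0$, and the condition in (A) holds whenever $r_0>0$. □

Replacing $y$ by $-y$ shows that Theorem 4.5 also covers the function with $|x-y|^p$ in place of $|x+y|^p$, proposed for scalars in [11]. For that function, $r_3=\operatorname{rk}(\bar x-\bar y)$.

**Example 4.7.** Both new exponents are visible on $\mathcal K^3$. Let $1<p<2$, $c=(\frac12,\frac12,0)$ and $w=(0,0,1)$. At $(x,y)=(c+\tau w,c-\tau w)$, the smaller eigenvalue of $s$ is $2\theta\tau^2+o(\tau^2)$, so its $p$th root has order $\tau^{2/p}$. At $(x,y)=(c,\tau w)$, the smaller eigenvalue is $\theta\tau^p+\theta(1-\theta)\tau^2+o(\tau^2)$. Its $p$th root is
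$$\theta^{1/p}\Big(\tau+\frac{1-\theta}{p}\,\tau^{3-p}\Big)+o(\tau^{3-p}).$$

It remains to consider $p>2$.

**Theorem 4.8.** *Let $V$ be simple of rank $r\ge2$, and let $0<\theta\le1$ and $p>2$. If $r_0=r$, then $\phi_{\theta p}$ is $C^1$ near $(\bar x,\bar y)$. If $r_0<r$, its best Hölder exponent on every bounded neighborhood of $(\bar x,\bar y)$ is $2/p$. In the latter case it is not Lipschitz near that point, and so is not semismooth there.*

*Proof.* If $r_0=r$, then $(\bar x,\bar y)\in\Omega$. In general,
$$t=N_2\big(\theta_1^{1/2}|z_1|^{p/2},\dots,\theta_m^{1/2}|z_m|^{p/2}\big)^{2/p},$$
and the expression raised to the power $2/p$ is locally Lipschitz by Theorem 3.2. For $z=\sum_i\lambda_ic_i$ and $z'=\sum_j\lambda_j'c_j'$, the matrix $(\langle c_i,c_j'\rangle)$ is doubly stochastic, so
$$\|g(z)-g(z')\|^2=\sum_{i,j}\langle c_i,c_j'\rangle\,(g(\lambda_i)-g(\lambda_j'))^2.$$
Jensen's inequality gives $\|z^{2/p}-z'^{\,2/p}\|\le C\|z-z'\|^{2/p}$ on $\mathcal K$. Thus $t$ is $2/p$-Hölder on bounded sets.

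Now let $r_0<r$, and choose a primitive idempotent $\bar c\in V(\bar f,0)$. For small $\epsilon>0$, the point $(\bar x+\epsilon(e-\bar c),\bar y+\epsilon(e-\bar c))$ has $r_0=r_1=\dots=r_m=r-1$, and hence $\kappa>0$. Lemmas 4.2 and 4.4 hold for all $p>1$, so (4.7) holds along a ray from this point. This excludes every larger Hölder exponent. □

## 5 Local Convergence of the Newton Method

In this section, $V$ is any Euclidean Jordan algebra, $1<p<2$, and $F$ has a locally Lipschitz derivative. Put $\Phi(x):=\phi_{\theta p}(x,F(x))$. A computation in a common Jordan frame shows that every solution of (1.1) is a zero of $\Phi$. The Newton method chooses $W_k\in\partial\phi_{\theta p}(x^k,F(x^k))$ and sets
$$x^{k+1}:=x^k-J_k^{-1}\Phi(x^k),\qquad J_ku:=W_k(u,DF(x^k)u). \tag{5.1}$$
We call a solution $\bar x$ *regular* if $u\mapsto W(u,DF(\bar x)u)$ is nonsingular for every $W\in\partial\phi_{\theta p}(\bar x,F(\bar x))$.

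**Proposition 5.1.** *Let $\bar x$ solve (1.1), and put $\bar y:=F(\bar x)$ and $T:=DF(\bar x)$. Then $\bar x$ is regular under either of the following conditions.*

(a) *$\|u+Tu\|^p>\|u\|^p+\|Tu\|^p$ for all $u\ne0$.*

(b) *$\langle u,Tu\rangle>0$ for all $u\ne0$, and $\bar x+\bar y$ has at most one zero eigenvalue, counted with multiplicity, in each simple factor.*

*Proof.* Suppose that $W(u,v)=0$. This means that $U(u,v)=u+v$ for some $U\in\partial t(\bar x,\bar y)$. By (3.2),
$$\|u+v\|^p\le\|u\|^p+\|v\|^p,$$
which proves regularity under (a).

Under (b), it suffices to show that $\langle u,v\rangle\le0$. We may do so in each simple factor, using the notation of Section 4. Write $\bar x=\sum_i\lambda_ic_i$ and $\bar y=\sum_i\mu_ic_i$. Since $\bar t=\bar x+\bar y$, equation (3.3) becomes
$$(G_{\bar t}-G_{\bar x})u+(G_{\bar t}-G_{\bar y})v=0.$$
The divided difference of $|\cdot|^p$ is strictly increasing in each variable. Thus, on $V_{ij}$, the coefficient of $u$ is positive if $\mu_i+\mu_j>0$, and is zero otherwise. The same holds for $v$, with $\lambda_i+\lambda_j$ in place of $\mu_i+\mu_j$.

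Let $u_0,v_0$ be the components of $u,v$ in $V(\bar f,0)$, and put $u'=u-u_0$ and $v'=v-v_0$. The signs of the coefficients give $\langle u',v'\rangle\le0$. They also show that $u'$, $v'$ and $u'+v'$ have no component in $V(\bar f_1,0)$, $V(\bar f_2,0)$ and $V(\bar f,0)$, respectively. If $r_0=r$, we are done.

Otherwise, consider nearby points $(x,y)\in\Omega$. The components of these vectors in the corresponding spaces $V(f_i,0)$ are $O(\delta)$. By Lemma 4.3, every primitive idempotent $c\in V(f,0)$ satisfies
$$|\langle Ds(x,y)(u',v'),c\rangle|\le C(\omega+\delta\sigma^{1/q})\le C\delta^\gamma\sigma^{1/q}.$$
Lemma 4.1(ii) and (2.4) now show that $U(u',v')$ has no component in $V(\bar f,0)$. Hence $u_0+v_0$ is the projection of $U(u_0,v_0)$ onto that space. By (3.2),
$$\|u_0+v_0\|^p\le\|u_0\|^p+\|v_0\|^p.$$
The space $V(\bar f,0)$ is one-dimensional and $p>1$, so $\langle u_0,v_0\rangle\le0$. □

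At $p=2$, condition (a) is exactly the positive definiteness of $T$. By compactness, it holds for any given positive definite $T$ when $p$ is close enough to $2$. This uses the optimal constant in (1.4). For a product of second-order cones, the rank requirement in (b) excludes only blocks of dimension at least three in which both $\bar x$ and $F(\bar x)$ vanish.

**Theorem 5.2.** *Let $0<\theta\le1$ and $1<p<2$. Let $(\bar x,\bar y)$ be a complementary pair, and let $\rho$ be the exact order of $\phi_{\theta p}$ there. Thus $\rho=1$ at $(0,0)$, and otherwise $\rho$ is given by Corollary 4.6(ii).*

(i) *Suppose that $DF$ is locally Lipschitz, $F(\bar x)=\bar y$, and $\bar x$ is regular. Then (5.1) is well defined and converges to $\bar x$ from every sufficiently close starting point, with*
$$\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^{1+\rho}\qquad(k\ge0). \tag{5.2}$$
*The constant $C$ is independent of the starting point and of the choices of $W_k$.*

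(ii) *Suppose that $(\bar x,\bar y)\ne(0,0)$, and let $F(x)=x-\bar x+\bar y$. Then $\bar x$ is regular, and the exponent in (5.2) cannot be increased. This remains true if only starting points near which $\Phi$ is $C^1$ are allowed.*

*Proof.* (i) We follow the argument of Qi and Sun [20]. By regularity and the upper semicontinuity of $\partial\phi_{\theta p}$, the inverses $J_k^{-1}$ exist and are uniformly bounded near $\bar x$. Since $DF$ is locally Lipschitz,
$$J_k(x^{k+1}-\bar x)=W_k(x^k-\bar x,F(x^k)-\bar y)-\phi_{\theta p}(x^k,F(x^k))+O(\|x^k-\bar x\|^2).$$
The right-hand side is $O(\|x^k-\bar x\|^{1+\rho})$ by Theorem 4.5. This proves (5.2) near $\bar x$, and convergence follows by induction.

(ii) Condition (a) holds because $2^p>2$. Suppose that (5.2) holds for $k=0$ with some $\rho'\in(\rho,1]$ in place of $\rho$, for all invertible $x^0$ near $\bar x$. At these points $(x^0,F(x^0))\in\Omega$, so $J_0=D\Phi(x^0)$ and
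$$\Phi(x^0)-D\Phi(x^0)(x^0-\bar x)=-D\Phi(x^0)(x^1-\bar x)=O(\|x^0-\bar x\|^{1+\rho'}).$$
By Lemma 2.2, $t(\bar x+\tau h,\bar y+\tau h)$ is then affine in $\tau$ up to $O(\tau^{1+\rho'})$ for every $h$.

Consider a simple factor in which the order $\rho$ is attained. There $\kappa=0$, so Case 1 or Case 3 in the proof of Theorem 4.5 applies. Case 1 uses $h_1=h_2$. In Case 3, complementarity gives $E_1\oplus E_2=E_3=E_0$ as an orthogonal sum, so every nonzero $h_1=h_2\in E_0$ satisfies (4.8). Either case contradicts the expansion just obtained. □

## 6 Conclusions

For $0<\theta\le1$ and $p\ne2$, the semismoothness of the functions of Hu, Huang and Lu is now determined on every symmetric cone. For $1<p<2$, they are globally Lipschitz, and ranks in the simple factors give their exact order at each point. For $p>2$, they fail to be locally Lipschitz on every nonpolyhedral symmetric cone. The parameter $\theta$ also affects the Newton method: when $3/2<p<2$, taking $\theta<1$ lowers the worst-case one-step exponent on a nonpolyhedral cone from $p$ to $3-p$.

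Two questions remain. The sharpness in Theorem 5.2 concerns an estimate that is uniform in the starting point. An individual Newton sequence may have a higher asymptotic order, and we have not determined the worst such order when $\theta<1$ and $p>3/2$. Also, Proposition 5.1 gives only sufficient conditions for regularity, and it would be useful to characterize regularity when $\bar x+F(\bar x)$ has several zero eigenvalues in one simple factor.
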